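# Scale-and-Sandwich: Exact Solution of Optimistic Bilevel Programs with Tame C¹ Data by Finitely Many Single-Level Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimistic bilevel programs over boxes whose functions are continuously differentiable and tame, that is, definable in an exponentially bounded o-minimal structure. Real-analytic functions are an example. We assume no convexity, no constraint qualification and no continuity of the inner value function. Given an exact global solver for single-level problems, the proposed algorithm terminates finitely with the exact optimal value. It detects infeasibility, returns a global solution whenever one exists, and otherwise returns an exactly feasible point whose value is as close to the infimum as desired. Its subproblems use only first derivatives, and their number of variables is bounded in advance by a polynomial in the dimensions of the problem. The method rests on a limit formula with $n+1$ nested pairs of tolerances, where $n$ is the number of outer variables; $n$ pairs do not suffice. If the constraints are tame and $C^1$ but the objectives are merely continuous, we obtain finite $\varepsilon$-convergence, again without a constraint qualification. The number of subproblems is not estimated.

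## 1 Introduction

A regulator who sets a tax, or an engineer who designs a process that will settle at equilibrium, must anticipate a response that is itself optimal. Such decisions are modelled by the optimistic bilevel program

$$
F^*=\inf_{x\in X,\,y\in Y}\Big\{F(x,y)\ \text{ s.t. }\ G(x,y)\le0,\ \ y\in\arg\min_{z\in Y}\{f(x,z)\text{ s.t. }g(x,z)\le0\}\Big\}.\tag{1}
$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes, and $G$ and $g$ have $o$ and $r$ components. An equality is written as two inequalities. We set $F^*=+\infty$ if (1) is infeasible.

Deterministic methods for nonconvex inner problems go back to Mitsos et al. [2] and Tsoukalas et al. [3]. Kleniati and Adjiman [1] introduced Branch-and-Sandwich, whose bounding problems keep a constant size. Their main result [1, Th. 5.1] asserts finite convergence to an $\varepsilon$-optimal point for $C^2$ data under an inner constraint qualification. The bounds were later refined in [4]. The method of [2] assumes nearly optimal inner Slater points, and its extension to coupling equalities [5] assumes that these have a unique, continuous solution. Convergent approximations are also studied in [6, 7]. Approximate solutions can, however, be far from exact ones [8], and general bilevel value functions are highly irregular [9].

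Exact answers are available in principle from general decision procedures. These cover polynomial data [10] and, relative to oracles, restricted Pfaffian data (Gabrielov and Vorobjov [11]) and quasianalytic data (Miller [12]). They are the closest exact results known to us. They do not apply to general tame $C^1$ functions, and they use auxiliary functions or derivatives whose degree or order depends on the instance.

Our main result, Theorem 5.1, concerns tame $C^1$ data and, like [1], takes the global solution of single-level problems as given. For these data it improves on [1, Th. 5.1] in three ways:

1. The constraint qualification is removed.
2. One derivative suffices.
3. The optimal value is found exactly, and so is a global solution if there is one.

The subproblems still keep a constant size. The price is tameness. Corollary 5.1 shows that, for the $\varepsilon$-optimality sought in [1], it is needed only for the constraints. Constraints that are not tame are not covered.

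Several ingredients are borrowed. Restricting the right-hand side of the inner constraints appears in [15], and testing target values through a max-min problem in [3]. Nested small parameters are a standard tool of real geometry [10, 14]. In particular, Gabrielov and Vorobjov [13] approximate a definable set by a union of compact sets at several nested scales; we use an intersection, for a different purpose. Our Fritz John system is of the type in [16], and its analysis follows tame Sard theorems [17, 18]. The new elements are the limit formula of Theorem 3.1 and the finite procedure that evaluates it.

Sect. 2 gives the background. The limit formula is proved in Sect. 3, and Sect. 4 turns it into computable bounds. Sect. 5 contains the algorithm and the main theorem. Sect. 6 gives examples and Sect. 7 concludes. Three technical lemmas are proved in Appendices A and B.

## 2 Background Theory

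### 2.1 Definitions, notations and properties

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^j$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Any set described by a first-order formula in definable objects is definable. We use four facts [19, Chs. 3, 4, 6, 7].

**(O1)** A bounded definable function on an interval $(0,c)$ has a limit at $0$.

**(O2)** Given finitely many definable sets and functions, the space has a cylindrical decomposition into finitely many definable cells such that each set is a union of cells and each function is $C^1$ on the cells in its domain. "Cylindrical" means that the cells project onto a decomposition of the same kind, and that the cells above a base cell are graphs of continuous functions and the open bands that these delimit.

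**(O3)** A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. The dimension of a finite union is the largest dimension of its members.

**(O4)** A definable set-valued map with nonempty values has a definable selection.

Let $\exp_k$ be the $k$-th iterate of $\exp$. A structure is *exponentially bounded* if every definable function of one variable is bounded near $+\infty$ by some $\exp_k$. It is *polynomially bounded* if some power serves instead. Functions that are analytic near a compact box are definable on it in the polynomially bounded structure $\mathbb R_{\rm an}$. Adding the unrestricted exponential gives the exponentially bounded structure $\mathbb R_{\rm an,exp}$ [20]. It contains, for instance, $\max\{0,s\}^2$, $|s|^{3/2}$ and $e^{-1/s^2}$.

For $s\in(0,1]$ put $\varphi_k(s)=1/\exp_k(1/s)$. In a polynomially bounded structure one may take $\varphi_k(s)=s^k$ instead. In both cases $\varphi_k$ is continuous and $0<\varphi_{k+1}(s)\le\varphi_k(s)\le s$. Moreover, every positive definable function $h$ on an interval $(0,c)$ satisfies

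$$
\varphi_k\le h\ \text{ on }(0,1/k]\quad\text{for all large }k.\tag{2}
$$

**Definition 2.1** (Nested smallness). A property of $\tau=(\tau_0,\dots,\tau_p)$ holds *for $\tau\ll1$* if

$$
\exists\bar\tau_0>0\ \ \forall\tau_0\in(0,\bar\tau_0)\ \ \exists\bar\tau_1>0\ \ \forall\tau_1\in(0,\bar\tau_1)\ \cdots\ \exists\bar\tau_p>0\ \ \forall\tau_p\in(0,\bar\tau_p):\ \text{the property holds.}
$$

If finitely many properties each hold for $\tau\ll1$, so does their conjunction. In particular, some $\tau$ satisfies them all.

### 2.2 Optimistic bilevel programming problems

Write $u=(x,y)$, $U=X\times Y$, $d=n+m$ and $c=(G,g)$. The inner value function is

$$
w(x)=\min\{f(x,z):z\in Y,\ g(x,z)\le0\},
$$

with $\min\emptyset=+\infty$. The feasible set of (1) is

$$
S=\{u\in U:\ c(u)\le0,\ f(u)\le w(x)\}.
$$

It need not be closed, so $F^*$ need not be attained.

**Definition 2.2** ($\varepsilon$-optimal solution [1, 2]). A point $u\in U$ is $\varepsilon$-optimal if $c(u)\le0$, $f(u)\le w(x)+\varepsilon_f$ and $F(u)\le F^*+\varepsilon_F$.

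**Assumption 2.1.** The functions $F,G,f,g$ are $C^1$ on a neighbourhood of $U$.

**Assumption 2.2** (Tameness). The restrictions to $U$ of these functions and their gradients are definable in a common exponentially bounded o-minimal structure.

**Assumption 2.3** (Single-level solver). Arithmetic, comparisons and function evaluations are exact. A solver is available for finite-dimensional problems built from the data, their first derivatives, polynomials and the $\varphi_k$, with equations and weak or strict inequalities as constraints. It returns the infimum, which is $+\infty$ for an infeasible problem. It also returns a minimizer if the feasible set is compact and nonempty.

The method of [1] likewise requires global optimal values of problems that need not be compact, because their multipliers are unbounded. A strict inequality $s>0$ can be written in that form, as $s\zeta=1$ with $\zeta\ge0$. Example 6.2 shows that any exact bilevel method must be able to compute infima under a strict inequality.

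### 2.3 Challenges

The first difficulty is that inner feasible points can disappear when $x$ moves.

**Example 2.1.** Let $X=Y=[0,1]$, $f=-y$ and $g=xy$. Then $w(0)=-1$, while $w(x)=0$ for $x>0$. The inner problem is linear, so it satisfies a constraint qualification admitted in [1]. Split $Y$ at $1/2$. The only inner KKT point in the upper half is $(x,y)=(0,1)$, so the best inner upper bound of [1, Def. 4.5] on $X$ is at most $-1$. It therefore fails to bound $w$ from above, although the proof of [1, Lemma 4.2] requires this. No result of [1] is used below.

The second difficulty is that the values of $\varepsilon$-optimal points need not approach $F^*$ as the tolerances vanish (Example 6.1). The third is that an algorithm must recognize when its tolerances are small enough, and must then pass to the limit in finitely many steps.

## 3 Bounding Scheme: Nested Tolerances

### 3.1 Inner problem bounding scheme

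For $\delta,\eta>0$, let $T(\delta,\eta)$ be the set of $u=(x,y)\in U$ such that

$$
\max\{f(x,z)-f(u)+\delta,\ g_1(x,z)-\eta,\ \dots,\ g_r(x,z)-\eta\}\ge0\qquad\text{for all }z\in Y .
$$

This set is compact and definable.

**Lemma 3.1.** (i) If $u\in T(\delta,\eta)$, then $f(u)\le w(x)+\delta$.

(ii) If $u\in S$ and $\delta>0$, then $u\in T(\delta,\eta)$ for all small $\eta>0$.

*Proof.* (i) For an inner feasible $z$, all terms $g_i(x,z)-\eta$ are negative, so the first term is nonnegative.

(ii) The compact set $\{z\in Y:f(x,z)\le f(u)-\delta\}$ contains no inner feasible point. Hence it is empty, or $\max_i g_i(x,\cdot)$ has a positive minimum on it. Any $\eta$ below that minimum works. □

### 3.2 Overall problem bounding scheme

Let $N=n+1$, $p=2n+3$ and

$$
\tau=(\tau_0,\dots,\tau_p)=(\tau_0,\delta_1,\eta_1,\dots,\delta_N,\eta_N,\sigma).
$$

The entry $\tau_0$ is used only from Sect. 4 onward. Define

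$$
V(\tau)=\min\Big\{F(u):\ c_j(u)\le\sigma\ \text{ for all }j,\quad u\in\bigcap_{l=1}^{N}T(\delta_l,\eta_l)\Big\}.\tag{3}
$$

**Theorem 3.1** (Limit formula). Let Assumptions 2.1–2.2 hold and let $t\in\mathbb R$.

(i) If $t>F^*$, then $V(\tau)<t$ for $\tau\ll1$.

(ii) If $t<F^*$, then $V(\tau)>t$ for $\tau\ll1$.

*Proof.* (i) Choose $u\in S$ with $F(u)<t$. By Lemma 3.1(ii), $u$ is feasible in (3) for $\tau\ll1$.

(ii) The set $C_0=\{u\in U:c(u)\le0,\ F(u)\le t\}$ is compact, definable and disjoint from $S$. Let $\pi(x,y)=x$ and $B_0=\pi(C_0)$. The gap

$$
\gamma(x)=\min\{f(x,y):(x,y)\in C_0\}-w(x)
$$

is finite, positive and definable on $B_0$. It may fail to be bounded away from zero. To record where this happens, define

$$
B_{i+1}=\{x\in B_i:\ \inf\nolimits_{B_i\cap W}\gamma=0\ \text{ for every ball }W\text{ centred at }x\}.
$$

These sets are compact and definable.

Suppose that $B_i\ne\emptyset$, and partition it into cells on which $\gamma$ is continuous. If $x\in B_i$ lies in the closure of no cell other than its own, then $\gamma|_{B_i}$ is continuous and positive at $x$, so $x\notin B_{i+1}$. Thus $B_{i+1}$ is covered by the sets $\operatorname{cl}A\setminus A$, where $A$ runs over the cells. By (O3), $\dim B_{i+1}<\dim B_i$. Since $\dim B_0\le n$, we obtain $B_N=\emptyset$.

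Put $C_l=C_{l-1}\cap T(\delta_l,\eta_l)$. We show by induction on $l$ that

$$
\pi(C_l)\cap B_{N-l}=\emptyset,\tag{4}
$$

provided that each $\delta_l$ is small enough in terms of the preceding tolerances. This is clear for $l=0$.

Assume (4) for $l-1$. Then the compact set $Q=\pi(C_{l-1})\cap B_{N-l}$ is disjoint from $B_{N-l+1}$. So $\gamma$ is locally bounded away from zero on $Q$, and by compactness $\gamma\ge\bar\delta_l$ on $Q$ for some $\bar\delta_l>0$. Let $\delta_l<\bar\delta_l$, and let $\eta_l>0$ be arbitrary. A point $u\in C_l$ with $x\in B_{N-l}$ would have $x\in Q$, and hence

$$
f(u)-w(x)\ge\gamma(x)>\delta_l .
$$

This contradicts Lemma 3.1(i), and (4) follows.

For $l=N$, (4) gives $C_N=\emptyset$. Finally, consider the feasible points of (3) with $F\le t$. They form compact sets that decrease to $C_N$ as $\sigma\downarrow0$. These sets are therefore empty for all small $\sigma$. □

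## 4 Branching Scheme & Bounding on Tolerance Regions

Assumptions 2.1–2.3 are in force throughout this section.

### 4.1 Tolerance regions

The thresholds in Definition 2.1 are unknown. We therefore work with the explicit regions

$$
R_k=\{\tau:\ 0<\tau_0\le1/k,\quad 0<\tau_i\le\varphi_k(\tau_{i-1})\ \ (i=1,\dots,p)\}.
$$

Each $R_k$ is connected, being a continuous image of $(0,1]^{p+1}$. Also $R_{k+1}\subset R_k$, and $\tau\in R_k$ for $\tau\ll1$. Let $\tau^{(k)}\in R_k$ be the point at which all the upper bounds hold with equality.

**Lemma 4.1.** If $A$ is definable and $\tau\in A$ for $\tau\ll1$, then $R_k\subset A$ for all large $k$.

*Proof.* See Appendix A. □

### 4.2 Fritz John system

Given a target value $t$, define the slacks

$$
\begin{aligned}
\alpha_0(u)&=t-F(u), & \alpha_j(u)&=\sigma-c_j(u) && (1\le j\le o+r),\\
\beta_{l0}(u,z)&=f(x,z)-f(u)+\delta_l,\quad & \beta_{li}(u,z)&=g_i(x,z)-\eta_l && (1\le i\le r,\ 1\le l\le N).
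\end{aligned}
$$

The *margin* of the target is

$$
\theta(t,\tau)=\max_{u\in U}\min_{z\in Y}\Phi(u,z),\qquad
\Phi(u,z)=\min\Big\{\min_j\alpha_j(u),\ \min_l\max_{0\le i\le r}\beta_{li}(u,z)\Big\}.
$$

The function $\theta$ is continuous. Directly from (3),

$$
\theta(t,\tau)<0\iff V(\tau)>t,\qquad\qquad\theta(t,\tau)>0\implies V(\tau)<t.\tag{5}
$$

In particular, $\theta(V(\tau),\tau)=0$ whenever $V(\tau)$ is finite.

Let $v=(u,z^0,\dots,z^d)$ range over the box $U\times Y^{d+1}=[v^L,v^U]$. List all the functions $\alpha_j(u)$ and $\beta_{li}(u,z^q)$, $0\le q\le d$, as $e_1,\dots,e_M$, so that

$$
M=1+o+r+(d+1)(n+1)(r+1).
$$

Consider the following system in $(v,\mu)$:

$$
\begin{aligned}
&v^L\le v\le v^U,\qquad\mu\ge0,\qquad\textstyle\sum_\kappa\mu_\kappa=1,\\
&\mu_\kappa e_\kappa=0&&\text{for all }\kappa,\\
&(v_i-v_i^L)(v_i^U-v_i)\,\textstyle\sum_\kappa\mu_\kappa\,\partial e_\kappa/\partial v_i=0&&\text{for all }i.
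\end{aligned}\tag{FJ}
$$

Let $\Gamma$ be the definable set of pairs $(t,\tau)$ for which (FJ) has a solution.

**Lemma 4.2.** If $\theta(t,\tau)=0$, then $(t,\tau)\in\Gamma$.

**Lemma 4.3.** For every compact interval $I$ there is a finite set $L$ with the following property for all large $k$. If $t\in I$, $\tau\in R_k$ and $(t,\tau)\in\Gamma$, then $|t-\ell|\le\tau_0$ for some $\ell\in L$.

Both lemmas are proved in Appendix B.

### 4.3 Subdivision process

One call to the solver gives $\Lambda=2\sqrt d\,\max_U\|(\nabla F,\nabla G,\nabla f,\nabla g)\|_2$. This is a Lipschitz constant of $\Phi$ in $(u,z)$ for the maximum norm.

Bisect all edges of $U$ and $Y$ repeatedly. After $j$ rounds, let $U_j$ and $Y_j$ be the sets of box centres, and let $\rho_j$ be the largest half-width of a box. Then

$$
\theta_j=\max_{u\in U_j}\min_{z\in Y_j}\Phi(u,z)\qquad\text{satisfies}\qquad|\theta_j-\theta|\le\Lambda\rho_j .
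$$

If $\theta\neq0$, we reach $|\theta_j|>\Lambda\rho_j$ after finitely many rounds, and $\theta_j$ then has the sign of $\theta$. This process uses only function evaluations.

### 4.4 Fathoming rule

**Definition 4.1** (Clear target). A target $t$ is *clear at stage $k$* if there is no $\tau\in R_k$ with $(t,\tau)\in\Gamma$.

This is checked by one single-level feasibility problem in $(\tau,v,\mu)$.

**Lemma 4.4.** Let $t$ be clear at stage $k$. Then $\theta(t,\tau^{(k)})\ne0$. If this number is positive, then $V<t$ on $R_k$ and $F^*\le t$. If it is negative, then $V>t$ on $R_k$ and $F^*\ge t$.

*Proof.* By Lemma 4.2, the continuous function $\theta(t,\cdot)$ has no zero on the connected set $R_k$. Its sign is therefore constant there, and (5) gives the claims on $V$. Since $\tau\in R_k$ for $\tau\ll1$, the claims on $F^*$ follow from Theorem 3.1. □

### 4.5 Valid outer lower and upper bounds

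Given finite $t^L<t^U$, the bounding problems are

$$
\underline F^{(k)}=\inf\{t+\tau_0:\ t^L\le t\le t^U,\ \tau\in R_k,\ \text{(FJ)}\},\tag{LB}
$$

$$
\overline F^{(k)}=\sup\{t-\tau_0:\ t^L\le t\le t^U,\ \tau\in R_k,\ \text{(FJ)}\}.\tag{UB}
$$

Both are single-level problems in $(t,\tau,v,\mu)$. The terms $\pm\tau_0$ offset the error in Lemma 4.3, which allows the two bounds to meet at a finite stage.

**Lemma 4.5.** If $t^L<V<t^U$ on $R_k$, then $t^L\le F^*\le t^U$ and $\underline F^{(k)}\le F^*\le\overline F^{(k)}$.

*Proof.* The first claim follows from Theorem 3.1. Fix $\epsilon>0$. By the same theorem, some $\tau\in R_k$ has $\tau_0<\epsilon$ and $|V(\tau)-F^*|<\epsilon$. By (5) and Lemma 4.2, $(V(\tau),\tau)\in\Gamma$. Hence $\underline F^{(k)}\le F^*+2\epsilon$ and $\overline F^{(k)}\ge F^*-2\epsilon$. Let $\epsilon\downarrow0$. □

## 5 Scale-and-Sandwich Algorithm

**Algorithm 1** (Optimal value)

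**Step 0: Initialization.** Compute $\Lambda$, $F_{\min}=\min_UF$ and $F_{\max}=\max_UF$. Set $I=[F_{\min}-1,F_{\max}+1]$, $t^L=F_{\min}-1$, $t^U=+\infty$ and $k=1$.

**Step 1: Branching and fathoming.** Divide $I$ into $2^k$ equal intervals and visit their endpoints $t$ in turn. If $t^L<t<t^U$ and $t$ is clear at stage $k$, find the sign of $\theta(t,\tau^{(k)})$ as in Sect. 4.3. Set $t^U=t$ if the sign is positive, and $t^L=t$ if it is negative.

**Step 2: Infeasibility.** If $t^L>F_{\max}$, return $+\infty$.

**Step 3: Outer bounds.** If $t^U<\infty$, solve (LB) and (UB). If $\underline F^{(k)}=\overline F^{(k)}$, return this value.

**Step 4: Next stage.** Increase $k$ by one and go to Step 1.

The second algorithm recovers a point. All its bilevel values and feasibility tests are computed by Algorithm 1. Its parameter $\varepsilon_F>0$ is used only if $F^*$ is not attained.

**Algorithm 2** (Solution)

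**Step 1: Value.** Compute $F^*$. If $F^*=+\infty$, report infeasibility and stop.

**Step 2: Attainment.** Test whether (1) remains feasible under the outer constraint $F\le F^*$. If so, add this constraint. Otherwise, report that $F^*$ is not attained and add $F\le F^*+\varepsilon_F$.

**Step 3: Outer variables.** For $i=1,\dots,n$, compute the infimum $\xi$ of $x_i$ over the current bilevel feasible set. Try $\bar x_i=\xi,\ \xi+2^{-1},\ \xi+2^{-2},\dots$ until the problem remains feasible under the outer constraint $x_i=\bar x_i$. Add that constraint.

**Step 4: Inner variables.** Compute $w(\bar x)$. Return $(\bar x,\bar y)$, where $\bar y$ minimizes $F(\bar x,y)$ over $y\in Y$ subject to $c(\bar x,y)\le0$ and $f(\bar x,y)\le w(\bar x)$.

### 5.1 Proof of convergence

**Theorem 5.1.** Under Assumptions 2.1–2.3, Algorithm 2 terminates after finitely many solver calls and function evaluations. Moreover:

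(i) It returns the exact value $F^*$, and it reports infeasibility if and only if $S=\emptyset$.

(ii) If (1) has a global solution, it returns one.

(iii) If $F^*$ is finite but not attained, it reports this and returns $\bar u\in S$ with $F(\bar u)\le F^*+\varepsilon_F$.

Each solver call involves only first derivatives of the data and has $O\big((n+m)(m+(n+1)(r+1))+o\big)$ variables.

*Proof.* We begin with Algorithm 1.

*Correctness.* Every sign computation is finite, by Lemma 4.4 and Sect. 4.3. By Lemma 4.4 and $R_{k+1}\subset R_k$, the following hold at all times:

- $t^L\le F^*\le t^U$;
- $V>t^L$ on $R_k$;
- $V<t^U$ on $R_k$, if $t^U$ is finite.

Thus a stop in Step 2 means that $F^*>F_{\max}$, so $S=\emptyset$. A stop in Step 3 returns $F^*$, by Lemma 4.5.

*Termination.* Let $L$ be given by Lemma 4.3 for the interval $I$. The endpoints generated in Step 1 are dense in $I$. Since $\tau_0\le1/k$ on $R_k$, each endpoint outside $L$ is clear at all late stages.

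If $F^*=+\infty$, then $t^U$ remains infinite. Choose an endpoint $t>F_{\max}$ outside $L$. Eventually $t^L\ge t$, and the algorithm stops in Step 2.

Now let $F^*$ be finite. Choose $\Delta>0$ such that distinct points of $L\cup\{F^*\}$ are at least $\Delta$ apart. Choose endpoints $t'<F^*<t''$ outside $L$ with $t''-t'<\Delta/2$. Unless the algorithm has stopped, at all late stages both are clear, and the inequalities $t^L\le F^*\le t^U$ force

$$
t'\le t^L\le F^*\le t^U\le t''.
$$

Take such a stage $k$ with $1/k<\Delta/2$ at which the conclusion of Lemma 4.3 holds. Let $(t,\tau)$ belong to a feasible point of (LB) and (UB). Then $|t-\ell|\le\tau_0$ for some $\ell\in L$, and

$$
|\ell-F^*|\le\tau_0+|t-F^*|\le1/k+(t''-t')<\Delta .
$$

Hence $\ell=F^*$, and so $t-\tau_0\le F^*\le t+\tau_0$. It follows that $\overline F^{(k)}\le F^*\le\underline F^{(k)}$. By Lemma 4.5 both bounds equal $F^*$, and the algorithm stops in Step 3.

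*Recovery of a point.* Every problem that Algorithm 2 passes to Algorithm 1 satisfies Assumptions 2.1–2.2. This proves (i) and shows that Step 2 decides attainment correctly. The bilevel feasible set is nonempty after that step.

In Step 3, the feasible values of $x_i$ form a nonempty definable subset of $\mathbb R$. Such a set contains either its infimum $\xi$ or an interval with left endpoint $\xi$. Thus some trial succeeds, and feasibility is preserved.

The last problem in Step 4 therefore has a nonempty compact feasible set. Its minimizer gives a point of $S$ that satisfies the bound on $F$ added in Step 2. This proves (ii) and (iii).

*Size.* The largest subproblems have the variables $(t,\tau,v,\mu)$, which number $1+(2n+4)+d+(d+1)m+M$. Algorithm 2 increases $o$ by at most $2n+1$. □

The next result drops both smoothness and tameness of the objectives.

**Corollary 5.1.** Let $F$ and $f$ be continuous, let $G$ and $g$ satisfy Assumptions 2.1–2.2, and let Assumption 2.3 hold. For any $\varepsilon_F,\varepsilon_f>0$, finitely many solver calls and function evaluations yield either an $\varepsilon$-optimal point or a proof that (1) is infeasible.

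*Proof.* Generate Bernstein polynomials of increasing degree and compute their uniform errors with the solver. After finitely many trials we have polynomials with $|\tilde F-F|\le\varepsilon_F/4$ and $|\tilde f-f|\le\varepsilon_f/4$ on $U$. The inner value function $\tilde w$ of $\tilde f$ satisfies $|\tilde w-w|\le\varepsilon_f/4$ on their common domain.

Apply Theorem 5.1, with tolerance $\varepsilon_F/2$, to the following problem with outer variable $u$ and inner variable $z$:

$$
\inf\ \tilde F(u)\quad\text{s.t.}\quad c(u)\le0,\quad\tilde f(u)\le\tilde f(x,z)+\varepsilon_f/2,\quad z\in\arg\min_{z'\in Y}\{\tilde f(x,z'):g(x,z')\le0\}.
$$

Every $u\in S$ satisfies $\tilde f(u)\le\tilde w(x)+\varepsilon_f/2$, so it extends to a feasible point. If this problem is infeasible, then so is (1). Otherwise its value is at most $F^*+\varepsilon_F/4$. The returned point then satisfies $c(u)\le0$ and

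$$
F(u)\le\tilde F(u)+\varepsilon_F/4\le F^*+\varepsilon_F,\qquad f(u)\le\tilde w(x)+3\varepsilon_f/4\le w(x)+\varepsilon_f .\qquad\square
$$

## 6 Examples

**Example 6.1** ($n$ pairs of tolerances do not suffice). Let $n\ge1$, $X=[0,1]^n$ and $Y=[0,1]^{n+1}$. Put $x_0=1$ and take

$$
F=\sum_{j=0}^ny_j,\qquad f=-\sum_{j=0}^nx_jy_j,
$$

with the inner constraints $x_iy_j\le0$ for $0\le j<i\le n$ and no outer constraints.

Let $j$ be the last index with $x_j>0$. The constraints force $y_0=\dots=y_{j-1}=0$, and the inner solutions are the feasible points with $y_j=1$. Hence $F^*=1$. However, for every $\varepsilon_f\in(0,1]$, the point $x=(\varepsilon_f,0,\dots,0)$, $y=0$ is $\varepsilon$-optimal and has $F=0$.

Now use only $n$ pairs in (3), with $1\ge\delta_1\ge\dots\ge\delta_n$ and $\eta_l\le\delta_l^2/(4n^2)$. These inequalities hold for $\tau\ll1$. Take $y=0$ and $x_l=\delta_l/(2n)$ for $l=1,\dots,n$. Suppose that all inner constraint values at $(x,z)$ are below $\eta_l$. Then $z_j<\eta_l/x_l\le\delta_l/(2n)$ for $j<l$, so

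$$
f(x,0)-f(x,z)=\sum_{j<l}x_jz_j+\sum_{j\ge l}x_jz_j\le\frac{\delta_l}{2}+nx_l=\delta_l .
$$

Thus $(x,0)\in T(\delta_l,\eta_l)$ for every $l\le n$, and the value of (3) is $0$. The number $n+1$ in Theorem 3.1 cannot be lowered, even for inner problems that are linear in $y$.

**Example 6.2** (The role of Assumption 2.3). Consider

$$
\inf_{x\in X}\ F(x)\quad\text{s.t.}\quad G(x)\le0,\quad y\le0,\quad y\in\arg\min_{z\in[0,1]}\{-z:\ z\,h(x)\le0\}.
$$

The inner solution is $0$ if $h(x)>0$ and $1$ otherwise. The optimal value is therefore $\inf\{F(x):x\in X,\ G(x)\le0,\ h(x)>0\}$. Any exact method for (1) must thus compute exact, possibly unattained, infima of single-level problems with a strict inequality.

## 7 Conclusions

For tame $C^1$ data, the exact solution of an optimistic bilevel program reduces to finitely many single-level problems, with no regularity condition at either level. These problems use first derivatives and have a fixed, polynomial number of variables. The reduction combines a limit formula with $n+1$ nested pairs of tolerances, a Fritz John test that certifies the tolerances, and two bounds that meet at a finite stage.

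The result concerns exact arithmetic, and we have not implemented the method. Bounds on the number of stages, and the treatment of constraints that are not tame, remain open.

## A Tolerance Regions: Proof of Lemma 4.1

Take a cylindrical decomposition in which $A$ and each hyperplane $\{\tau_i=0\}$ are unions of cells. Starting on the $\tau_0$-axis, select at each step the band just above $\tau_i=0$. This gives the cells

$$
D_0=(0,h_0),\qquad D_i=\{(\tau',\tau_i):\ \tau'\in D_{i-1},\ 0<\tau_i<h_i(\tau')\}.
$$

Each $h_i$ is either positive, continuous and definable, or identically $+\infty$. We call $D_p$ the *corner cell*. It is open, and $\tau\in D_p$ for $\tau\ll1$. Hence $D_p$ meets $A$, and so $D_p\subset A$.

Put $\tilde h_0=\min\{h_0/2,1\}$ and $\tilde h_i=\min\{h_i/2,\tau_{i-1}\}$. Define

$$
Q_0=(0,\tilde h_0],\qquad Q_i=\{(\tau',\tau_i):\ \tau'\in Q_{i-1},\ 0<\tau_i\le\tilde h_i(\tau')\}\subset D_i .
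$$

The coordinates of a point of $Q_i$ are nonincreasing. By induction on $i$, the set $Q_i\cap\{\tau_i\ge s\}$ is therefore compact for every $s>0$. It is nonempty for small $s$. Consequently

$$
\hat h_i(s)=\min\{\tilde h_i(\tau'):\ \tau'\in Q_{i-1},\ \tau_{i-1}\ge s\}
$$

is a positive definable function for small $s>0$.

By (2), for all large $k$ we have $1/k\le\tilde h_0$ and $\varphi_k\le\hat h_i$ on $(0,1/k]$ for $i=1,\dots,p$. Let $\tau\in R_k$. Then $\tau_0\in Q_0$. If $\tau'=(\tau_0,\dots,\tau_{i-1})\in Q_{i-1}$, then

$$
\tau_i\le\varphi_k(\tau_{i-1})\le\hat h_i(\tau_{i-1})\le\tilde h_i(\tau'),
$$

so $(\tau',\tau_i)\in Q_i$. Thus $\tau\in Q_p\subset A$. □

## B Convergence Results

### B.1 Proof of Lemma 4.2

We use a classical consequence of Danskin's formula [21], separation and Carathéodory's theorem. Let $Q$ be a compact metric space, and let $\psi$ and $\nabla_u\psi$ be continuous on $U\times Q$. Suppose that $\bar u$ maximizes $\min_{q\in Q}\psi(\cdot,q)$ over $U\subset\mathbb R^d$. Then some convex combination of $d+1$ gradients $\nabla_u\psi(\bar u,q)$, taken at minimizing indices $q$, is normal to $U$ at $\bar u$. In particular, it vanishes in every coordinate in which $\bar u$ is not at a bound.

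For $\nu\in\mathbb N$, smooth the inner maxima by

$$
H_l^\nu(u,z)=\frac1\nu\log\sum_{i=0}^r\exp\big(\nu\beta_{li}(u,z)\big).
$$

This exceeds $\max_i\beta_{li}$ by an amount between $0$ and $\nu^{-1}\log(r+1)$. Consider the family consisting of the functions $\alpha_j$ and the functions $H_l^\nu(\cdot,z)$, $z\in Y$. Let $u^\nu$ maximize its pointwise minimum over $U$, with value $\theta^\nu$. Then $\theta^\nu\to\theta(t,\tau)=0$.

The classical result supplies $d+1$ members of the family, each equal to $\theta^\nu$ at $u^\nu$, and convex weights $\lambda_0,\dots,\lambda_d$. Starting from $\mu=0$, treat each $q=0,\dots,d$ as follows.

- If member $q$ is $\alpha_j$, add $\lambda_q$ to the multiplier of $\alpha_j$ and choose $z^q\in Y$ arbitrarily.
- If member $q$ is $H_l^\nu(\cdot,z)$, set $z^q=z$. For $0\le i\le r$, give $\beta_{li}(u,z^q)$ the multiplier $\lambda_q\exp\big(\nu(\beta_{li}(u^\nu,z)-\theta^\nu)\big)$.

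In the second case the multipliers sum to $\lambda_q$, and the corresponding combination of the gradients of the $\beta_{li}$ equals $\lambda_q\nabla H_l^\nu(u^\nu,z)$. Moreover, $z$ minimizes $H_l^\nu(u^\nu,\cdot)$ over $Y$, so the partial derivatives in $z$ vanish in all coordinates that are not at a bound. The resulting pair $(v^\nu,\mu^\nu)$ therefore satisfies the first and third lines of (FJ).

For the second line, note that any $\alpha_j$ with a positive multiplier equals $\theta^\nu$. Any $\beta_{li}$ with a positive multiplier equals $\theta^\nu-s$ for some $s\ge0$, and its multiplier is at most $e^{-\nu s}$. Since $se^{-\nu s}\le1/\nu$, we obtain

$$
|\mu_\kappa^\nu e_\kappa(v^\nu)|\le|\theta^\nu|+1/\nu\qquad\text{for all }\kappa .
$$

The pairs $(v^\nu,\mu^\nu)$ lie in a compact set, and any limit point solves (FJ). □

### B.2 Proof of Lemma 4.3

The system (FJ) does not involve $\tau_0$. Put $\omega=(\tau_1,\dots,\tau_p,t)$, and let $\Gamma'$ be the set of $\omega$ for which (FJ) has a solution.

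*Step 1: $\Gamma'$ has empty interior.* Every slack has the form

$$
e_\kappa=a_\kappa(v)\pm\omega_{j(\kappa)},
$$

where $a_\kappa$ is $C^1$. The sign depends only on $j(\kappa)$: it is negative for the $\eta_l$ and positive otherwise.

Suppose that $\Gamma'$ has an interior point. By (O4) and (O2), there is an open ball $W\subset\Gamma'$ carrying a $C^1$ solution $\omega\mapsto(v(\omega),\mu(\omega))$ of (FJ). We may choose $W$ so that each $\mu_\kappa$, and each product $(v_i-v_i^L)(v_i^U-v_i)$, is either identically zero or nowhere zero on $W$.

If the product is identically zero, then $v_i$ is constant on $W$. Otherwise $\sum_\kappa\mu_\kappa\,\partial a_\kappa/\partial v_i=0$ on $W$. Hence, for every $j$,

$$
\sum_\kappa\mu_\kappa\nabla a_\kappa(v)\cdot\frac{\partial v}{\partial\omega_j}=0.\tag{6}
$$

Whenever $\mu_\kappa>0$, the identity $a_\kappa(v(\omega))\pm\omega_{j(\kappa)}=0$ holds throughout $W$. Differentiate these identities with respect to $\omega_j$, multiply by $\mu_\kappa$ and add. In view of (6), this gives

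$$
\sum_{\kappa:\,j(\kappa)=j}\mu_\kappa=0\qquad\text{for every }j,
$$

which contradicts $\sum_\kappa\mu_\kappa=1$.

*Step 2: the set $L$.* Take a cylindrical decomposition of the $\omega$-space in which $\Gamma'\cap\{t\in I\}$ and the hyperplanes $\{\tau_i=0\}$ are unions of cells. Let $D$ be the corner cell of the induced decomposition of the $(\tau_1,\dots,\tau_p)$-space, as in Appendix A.

Bands above $D$ are open, so by Step 1 none of them lies in $\Gamma'$. The part of $\Gamma'\cap\{t\in I\}$ above $D$ therefore consists of the graphs of finitely many definable functions $\xi:D\to I$. For each of them, put $\xi^{(p)}=\xi$ and

$$
\xi^{(i-1)}(\tau_1,\dots,\tau_{i-1})=\lim_{\tau_i\downarrow0}\xi^{(i)}(\tau_1,\dots,\tau_i),\qquad i=p,\dots,1.
$$

By (O1), these limits exist on the successive projections of $D$. They are again definable and take values in $I$. Let $L$ be the finite set of the constants $\xi^{(0)}$.

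*Step 3: uniformity.* For $\tau\ll1$, we have $(\tau_1,\dots,\tau_p)\in D$, and $|\xi^{(i)}-\xi^{(i-1)}|\le\tau_0/p$ for all $i$ and all $\xi$. Summing over $i$ gives $|\xi-\xi^{(0)}|\le\tau_0$. Thus the definable set

$$
A=\{\tau:\ \text{every }t\in I\text{ with }(t,\tau)\in\Gamma\text{ satisfies }|t-\ell|\le\tau_0\text{ for some }\ell\in L\}
$$

contains $\tau$ for $\tau\ll1$. By Lemma 4.1, $R_k\subset A$ for all large $k$. □
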